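\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{Flat cylinders and the convex diagram $(\lambda_1,\mu_1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest possible first non-trivial Neumann eigenvalue of a convex set
$\Omega\subset\R^n$ whose volume and first Dirichlet eigenvalue $\lambda_1$ are given.
For $n\ge3$, and $|\Omega|^{2/n}\lambda_1$ above a non-explicit threshold depending only
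on $n$, we prove that the unique maximizer is a flat right circular cylinder. This gives an
unbounded arc of the boundary of the Blaschke--Santal\'o diagram in closed form, together
with a stability estimate. In the plane, Ftouhi and Henrot conjectured that long rectangles
are optimal. We prove this among sufficiently elongated convex sets with two perpendicular
axes of symmetry. Without symmetry, we show that rectangles give the first two terms of the
upper boundary at infinity. We also disprove the conjectured direct transition from
isosceles triangles to rectangles.
\end{abstract}
\maketitle

\section{Introduction}

Suppose that we know the volume of a convex set $\Omega\subset\R^n$ and its first Dirichlet
eigenvalue $\lambda_1(\Omega)$. How large can its first non-trivial Neumann eigenvalue
$\mu_1(\Omega)$ be? Which set is the best one? These questions ask for the upper boundary of
the \emph{Blaschke--Santal\'o diagram}
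\[
\mathcal E_n=\{(X(\Omega),Y(\Omega)):\Omega\in\mathcal K_n\},\qquad
X=|\Omega|^{2/n}\lambda_1,\quad Y=|\Omega|^{2/n}\mu_1,
\]
where $\mathcal K_n$ is the class of non-empty bounded open convex subsets of $\R^n$.
Spectral diagrams have been studied for two Dirichlet or two Neumann eigenvalues in
\cite{AH,BBF}, for $\lambda_1$ and the perimeter in \cite{FL}, and for $\lambda_1$ and the
torsion in \cite{BBP}. Their boundaries are usually known only numerically or asymptotically.

The diagram $\mathcal E_2$ was introduced by Ftouhi and Henrot \cite{FH}. They proved that
$\pi^4/4<XY<9\pi^2j_{0,1}^2$, and that $\limsup XY\le\pi^4$ as $X\to\infty$. Their upper
bounds rest on the width inequality of Henrot, Lemenant and Lucardesi \cite{HLL}. They
conjectured \cite[Conjecture 1]{FH} that the maximizers of $Y$ at given $X$ are polygons,
except for the disc. To the right of the equilateral triangle, the maximizers should be
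isosceles triangles of aperture larger than $\pi/3$ up to some value of $X$, and rectangles
afterwards. As far as we know, no arc of the boundary of $\mathcal E_n$ has been identified
for any $n\ge2$.

Let us fix the notation. The eigenvalues are the minima of
$\int_\Omega|\nabla u|^2/\int_\Omega u^2$ over $H^1_0(\Omega)$ for $\lambda_1$, and over the
functions of mean zero in $H^1(\Omega)$ for $\mu_1$. We put $m=n-1$. We denote by $B$ the
unit ball of $\R^m$, by $B_t$ the concentric ball of radius $t$, and set
\[
j^2=\lambda_1(B),\qquad p^2=\mu_1(B),\qquad Z_w=B\times(0,w).
\]
A \emph{cylinder} is a set similar to some $Z_w$. It is \emph{flat} if $w\le\pi/p$, in which
case $\lambda_1(Z_w)=\pi^2/w^2+j^2$ and $\mu_1(Z_w)=p^2$. The scale invariant functional
\[
G(\Omega)=\frac{|\Omega|^2}{\pi^2|B|^2}\Big(\frac{\mu_1(\Omega)}{p^2}\Big)^{m}
\Big(\lambda_1(\Omega)-\frac{j^2}{p^2}\,\mu_1(\Omega)\Big)
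\]
is therefore equal to $1$ on all flat cylinders.

\medskip
In Section \ref{sec2} we prove the main result, Theorem \ref{main}. For every $n\ge3$ there
is a constant $X_n$, obtained by compactness, such that every $\Omega\in\mathcal K_n$ with
$X(\Omega)\ge X_n$ satisfies
\begin{equation}\label{ineq}
|\Omega|^2\,\mu_1^{\,n-1}\Big(\lambda_1-\frac{j^2}{p^2}\,\mu_1\Big)\le\pi^2|B|^2p^{2(n-1)},
\end{equation}
with equality only for flat cylinders. No symmetry or smoothness is assumed.

We start from Weinberger's test functions \cite{W}, in the horizontal variables. The same
comparison is made in a plane strip in \cite{HLL} and for densities in \cite{BH}, and its
remainder is exploited in \cite{BP}. It only gives \eqref{ineq} asymptotically. The exact
inequality has to resist three kinds of perturbations, each of which can increase $\lambda_1$.
Curving the two faces is excluded by a monotonicity property of Bessel functions. Tilting one
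face costs nothing at first order, and is handled by a projective change of variables.
Finally, the rim may be replaced by one with many small facets, which Weinberger's remainder
hardly detects. Here we use Gaffney's inequality to bound the gain in $\lambda_1$ by a further
loss in $\mu_1$.

Section \ref{sec3} deals with the plane, where this argument degenerates and our results are
partial. Returning to the opening questions, we obtain the following answers.
\begin{itemize}
\item If $n\ge3$ and $X$ is large, the only maximizer is the flat cylinder. In particular,
maximizers need not be polytopes.
\item If $n=2$ and $X$ is large, the rectangle is the only maximizer among convex sets with
two perpendicular axes of symmetry. Among all convex sets the maximum is
$\pi^4X^{-1}+\pi^8X^{-3}+o(X^{-3})$, as for rectangles. We do not prove that rectangles are
exact maximizers in the whole of $\mathcal K_2$.
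\item If $n=2$ and $X=5\pi^2/2$, no maximizer is a rectangle or an isosceles triangle of
aperture larger than $\pi/3$. So the last item of \cite[Conjecture 1]{FH} is false as stated.
\end{itemize}

\section{The diagram in dimension $n\ge3$}\label{sec2}

In this section $m\ge2$, and $c,C$ are positive constants depending only on $n$. Points are
written $(x,y)\in\R^m\times\R$, with $r=|x|$, and $Z=Z_1$. Volume and surface integrals are
divided by $|B|$, so that $\int_B1=\int_Z1=1$.

\subsection{Two radial functions}
The facts on Bessel functions used below can be found in \cite{Wa}. Let $U(r)$, $r\ge0$, be
the positive multiple of $r^{1-m/2}J_{m/2-1}(jr)$ such that $\int_BU^2=1$. Let $g(r)$,
$r\le1$, be the positive multiple of $r^{1-m/2}J_{m/2}(pr)$ such that $\int_Bg^2=1$. Then
$g'>0$ on $(0,1)$ and $g'(1)=0$. As in \cite{W}, we extend $g$ by $g(1)$ for $r>1$ and put
$v_i=g(r)x_i/r$ for $1\le i\le m$. Define
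\[
\kappa(r)=1+\frac m{2p^2}\sum_i\big(|\nabla v_i|^2-p^2v_i^2\big)
=1+\frac m{2p^2}\Big(g'^2+(m-1)\frac{g^2}{r^2}-p^2g^2\Big).
\]
The $v_i$ are Neumann eigenfunctions of $B$, so $\int_B\kappa=1$. Lommel's formula for
$\int_0^1rJ_{m/2}(pr)^2dr$ gives $(p^2-m+1)g(1)^2=2p^2/m$, that is $\kappa(1)=0$. The
equation for $g$ on $(0,1)$, and direct differentiation for $r\ge1$, give
\begin{equation}\label{kprime}
-\frac{p^2}{m}\,\kappa'=2p^2gg'+\frac{m-1}{r}\Big(g'-\frac gr\Big)^2>0\qquad(r>0).
\end{equation}
Hence $\kappa$ has the sign of $1-r$, and
\begin{equation}\label{klin}
c|1-r|\le|\kappa(r)|\le C|1-r|,\qquad |U(r)|\le C|1-r|\qquad(0\le r\le2).
\end{equation}

\begin{lemma}\label{bessel}
The ratio $U^2/\kappa$ is strictly decreasing on $[0,1)$.
\end{lemma}
\begin{proof}
We use the variable $\tau=r^2$. We have $f:=g/r=f(0)\prod_i(1-\tau/z_i)$, where
$z_i=j_{m/2,i}^2/p^2>1$. The function $\chi=-\partial_\tau\log f=\sum_i(z_i-\tau)^{-1}$ is
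increasing, and $g'=f(1-2\tau\chi)$. Thus $\chi(1)=1/2$. It follows that $e^\tau f^2$ is
increasing, and that
\[
1-2\tau\chi=2\chi(1)-2\tau\chi(\tau)=2(1-\tau)\sum_i\frac{z_i}{(z_i-1)(z_i-\tau)}.
\]
By \eqref{kprime}, the function $\varphi=-\partial_\tau\kappa$ is a positive multiple of
$f^2\big(p^2(1-2\tau\chi)+2(m-1)\tau\chi^2\big)$. Therefore $e^\tau\varphi/(1-\tau)$ is
increasing. With Jensen's inequality, this gives
\[
\kappa=\int_\tau^1\varphi\ \ge\ \varphi(\tau)\int_\tau^1\frac{1-s}{1-\tau}\,e^{\tau-s}ds
\ \ge\ \varphi(\tau)\,\frac{1-\tau}2\,e^{-(1-\tau)/3}.
\]
By convexity of the exponential,
\[
-\partial_\tau\log\kappa\le\frac2{1-\tau}+2e^{1/3}-2.
\]
On the other hand $U=U(0)\prod_i(1-\tau/t_i)$, where $t_i=j_{m/2-1,i}^2/j^2$ and $t_1=1$.
Rayleigh's sums read $\sum t_i^{-1}=j^2/(2m)$ and $\sum t_i^{-2}=j^4/(2m^2(m+2))$. The first
one gives
\[
-\partial_\tau\log U^2\ge\frac2{1-\tau}+\frac{j^2}m-2,
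\]
and the second one gives $j^2/m>\sqrt{2(m+2)}\ge\sqrt8>2e^{1/3}$.
\end{proof}

\subsection{Convex sets close to a cylinder}
\begin{definition}
A sequence of open convex sets $K\subset\R^m\times(0,1)$ is \emph{admissible} if $|K|=|Z|$,
if $K\supset\{0\}\times(0,1)$, and if $\overline K\to\overline Z$ in the Hausdorff metric.
\end{definition}
We omit the index of the sequence. All statements are meant for large indices, and $o(\cdot)$
refers to this limit. Let $h(x)$ be the length of the vertical chord of $K$ over $x$. Let
$K_y$ be the slice at height $y\in(0,1)$, and let $R(\theta,y)\in(0,2)$,
$\theta\in\mathbb S^{m-1}$, be its radial function. Note that $R$ is concave in $y$. We
measure the distance from $K$ to $Z$ by
\[
\cS=\int_Z\kappa-\int_K\kappa=\int_{K\triangle Z}|\kappa|
=\int_{\R^m}|\kappa|\,|h-\mathbf 1_B| .
\]
By \eqref{klin} and polar coordinates,
\begin{equation}\label{SR}
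\iint(R-1)^2\,d\theta\,dy\le C\cS,\qquad\text{hence}\qquad|K\triangle Z|\le C\sqrt{\cS}.
\end{equation}
The function $1-h$ is non-negative and convex on $B_{3/4}$. Comparing it with its averages on
balls of radius $1/4$, we also get
\begin{equation}\label{hS}
1-h\le C\cS\quad\text{on }B_{1/2}.
\end{equation}

\begin{lemma}\label{geom}
Let $\nu=(\nu_x,\nu_y)$ be the outer unit normal of $K$. There is $c_0=c_0(n)>0$ such that
\begin{gather}
\int_{Z\setminus K}U^2\le(1-c_0)\cS,\label{g1}\\
\int_Z\sin^2\pi y-\int_K\sin^2\pi y\le C\cS,\label{g2}\\
\int_{\partial K}\big(|\nu_x|^2U^2+\nu_y^2\sin^2\pi y\big)\le C\cS.\label{g3}
\end{gather}
\end{lemma}
\begin{proof}
\textbf{Proof of \eqref{g1}.} Put $T_0(s)=\int_s^1\kappa\,r^{m-1}dr$ and
$T(s)=\int_s^1(\kappa-U^2)r^{m-1}dr$. We have $T(0)=0$, and $T/T_0$ is strictly increasing by
Lemma \ref{bessel}. So $T\ge0$ on $[0,1]$ and $T\ge cT_0$ on $[1/4,1]$. For fixed $\theta$, the
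function $\gamma(r)=1-h(r\theta)$ is non-decreasing, vanishes at $0$, and is convex on
$[0,3/4]$. The measure $d\gamma$ thus gives no more mass to $[0,1/4]$ than to $[1/4,1/2]$.
Consequently
\[
\int_0^1\gamma(\kappa-U^2)r^{m-1}dr=\int T\,d\gamma\ge c_0\int T_0\,d\gamma
=c_0\int_0^1\gamma\kappa\,r^{m-1}dr,
\]
with $0<c_0<1$. We integrate in $\theta$ and use $\int_{Z\setminus K}\kappa\le\cS$.

\textbf{Proof of \eqref{g2}.} By the Brunn--Minkowski inequality,
$\varrho(y)=(|K_y|/|B|)^{1/m}$ is concave, so $\int_0^1\varrho\cos2\pi y\,dy\le0$. Since
$\int_0^1\varrho^m=1$, twice the left-hand side of \eqref{g2} equals
\[
\int_0^1\varrho^m\cos2\pi y\,dy\le m\int_0^1\varrho\cos2\pi y\,dy+C\int_0^1(\varrho-1)^2dy .
\]
As $(\varrho-1)^2\le(\varrho^m-1)^2\le C\int(R-1)^2d\theta$, we conclude by \eqref{SR}.

\textbf{Proof of \eqref{g3}.} The integrand vanishes a.e.\ on the part of $\partial K$ where
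$y\in\{0,1\}$. By the coarea formula, the first term is at most
$\int_0^1\int_{\partial K_y}U^2$. We claim that
$\int_{\partial K_y}U^2\le C\int(R-1)^2d\theta$. If $K_y\supset B_{1/2}$, the area element of
$\partial K_y$ is at most $C\,d\theta$, and we use \eqref{klin}. Otherwise $K_y$ lies in a
half-space $\{x\cdot\theta_0<1/2\}$. Then $\int(R-1)^2d\theta\ge c$, while the perimeter of
$K_y$ is at most that of $B_2$. This proves the claim.

For the second term, the parametrization $(R\theta,y)$ gives
$\nu_y^2\,d\mathcal H^m\le R^{m-1}R_y^2\,d\theta\,dy$. With $d=\min(y,1-y)$, the interior
gradient estimate for concave functions gives
\[
d^2R_y(\theta,y)^2\le\frac Cd\int_{|t-y|<d/2}(R(\theta,t)-1)^2dt.
\]
By Fubini's theorem, $\int_0^1R_y^2\sin^2\pi y\,dy\le C\int_0^1(R-1)^2dy$. Both terms are now
bounded by \eqref{SR}.
\end{proof}

\subsection{Test functions}
Together with the admissible sequence, we are now given thicknesses $w\to0^+$. We set
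\[
D=(D_1,\dots,D_n)=(w\nabla_x,\partial_y),\qquad\|\psi\|^2=\int_K(\psi^2+|D\psi|^2).
\]
The divergence theorem for the field $\psi^2\,(x,y-\frac12)$ gives
\begin{equation}\label{trace}
\int_{\partial K}\psi^2\le Cw^{-1}\|\psi\|^2 .
\end{equation}
Let $L_{ik}=x_k\partial_i-x_i\partial_k$, $i,k\le m$, be the generators of the horizontal
rotations. We define $\cN$ as the smallest non-negative number such that
\begin{equation}\label{defN}
w\Big|\int_KL_{ik}\psi\Big|\le\sqrt{\cN}\,\|\psi\|\qquad
\text{for all }i,k\le m\text{ and }\psi\in H^1(K).
\end{equation}
It vanishes for bodies of revolution about the $y$-axis. The divergence theorem and
\eqref{trace} show that $\cN\le Cw$. Hence $\cD:=\cS+\cN\to0$.

Let $u_0=\sqrt2\,U(r)\sin\pi y$. We need to correct $u_0$ so that it vanishes on
$\partial K$, at a cost controlled by $\cD$. Our tool is the following result, see \cite{M,P}.
Its constant does not depend on the domain, which is essential here. We write $H_0(d)$ for the
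closure of the smooth compactly supported forms in the graph norm of the exterior derivative.

\begin{theorem}[Gaffney's inequality]\label{gaffney}
On a bounded convex domain of $\R^n$, let $\omega\in H_0(d)$ be a differential form with
$d^*\omega\in L^2$. Then $\omega\in H^1$ and
$\int|\nabla\omega|^2\le\int(|d\omega|^2+|d^*\omega|^2)$.
\end{theorem}

\begin{lemma}\label{corrector}
There exists $b\in H^1(K)$ such that $u_0-b\in H^1_0(K)$ and $\|b\|^2=o(\cD)$.
\end{lemma}
\begin{proof}
Let $b$ be the element of least norm in $u_0+H^1_0(K)$, and let $F=Db$. Then
\[
\sum_lD_lF_l=b,\qquad\|b\|^2=\int_K(F\cdot Du_0+bu_0).
\]
In the variables $(x/w,y)$, the domain is convex and $D$ is the Euclidean gradient. In these
variables, let the $1$-form $V$ minimize $\int(|dV|^2+|V-F|^2)$ over $H_0(d)$, and put $A=dV$.
The minimum is at most $\int|F|^2$. Moreover
\[
A\in H_0(d),\qquad dA=0,\qquad d^*A=F-V,\qquad d^*V=d^*F=-b.
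\]
By Theorem \ref{gaffney}, all components satisfy $\|V_l\|+\|A_{kl}\|\le C\|b\|$. Substituting
$F_l=V_l-\sum_kD_kA_{kl}$ and $b=\sum_lD_lV_l$, we find
\[
\|b\|^2=\sum_l\ell_l(V_l)-\sum_{k<l}\ell_{kl}(A_{kl}),
\]
where
\[
\ell_l(\psi)=\int_KD_l(\psi u_0),\qquad
\ell_{kl}(\psi)=\int_K(D_k\psi\,D_lu_0-D_l\psi\,D_ku_0).
\]
It suffices to show that these linear forms have norm $o(\sqrt{\cD})$.

\textbf{The forms $\ell_i$ and $\ell_{in}$, $i\le m$.} We have
\[
\ell_i(\psi)=w\int_{\partial K}\psi u_0\nu_i,\qquad
\ell_{in}(\psi)=w\int_{\partial K}\psi\,(\nu_i\partial_yu_0-\nu_y\partial_iu_0).
\]
Both are bounded by $Cw\int_{\partial K}|\psi|(|\nu_x||U|+|\nu_y|\sin\pi y)$. By \eqref{g3} and
\eqref{trace}, this is at most $C\sqrt{w\cS}\,\|\psi\|$.

\textbf{The forms $\ell_{ik}$, $i,k\le m$.} We can write $\partial_iu_0=x_i\chi$, where $\chi$
is smooth and $L_{ik}\chi=0$. Hence $\ell_{ik}(\psi)=w^2\int_KL_{ik}(\chi\psi)$, which is
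bounded by $Cw\sqrt{\cN}\,\|\psi\|$.

\textbf{The form $\ell_n$.} On a vertical chord $I$ of length $h$,
\[
\Big|\int_I\partial_y(\psi\sin\pi y)\,dy\Big|\le C\sqrt h\,(1-h)\,\|\psi\|_{H^1(I)}.
\]
For $h\le1/2$ this is the Cauchy--Schwarz inequality. For $h>1/2$ we evaluate at the endpoints,
where $\sin\pi y\le\pi(1-h)$. So the squared norm of $\ell_n$ is at most
$C\int U^2h(1-h)^2dx$. We have $h(1-h)\le|h-\mathbf 1_B|$ and $|U|\le C|\kappa|$. Moreover
$|U|(1-h)\to0$ uniformly on $\{h>0\}$, because $K\to Z$ and $U(1)=0$. The integral is thus
$o(\cS)$.
\end{proof}

We introduce $\Lambda=\pi^2+j^2w^2$ and the quadratic forms
\[
Q(\phi)=\int_K(|D\phi|^2-\Lambda\phi^2),\qquad P(\phi)=\int_K(w^{-2}|D\phi|^2-p^2\phi^2).
\]
We use the same letters for the associated bilinear forms.

\begin{lemma}\label{tests}
The function $u=u_0-b$ satisfies
\begin{equation}\label{Qu}
Q(u)\le2\pi^2(1-c_0)\cS+o(\cD).
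\end{equation}
There are $c_1=c_1(n)>0$ and functions $\varphi_i\in H^1(K)$, with
$\|\varphi_i-v_i\|\le Cw\sqrt{\cN}$, such that
\begin{equation}\label{Pv}
\sum_iP(\varphi_i)\le-\frac{2p^2}m(\cS+c_1\cN).
\end{equation}
\end{lemma}
\begin{proof}
Since $-\sum_lD_l^2u_0=\Lambda u_0$ everywhere, $Q(u_0,\cdot)$ vanishes on $H^1_0(K)$. Hence
\[
Q(u)=Q(b)-Q(u_0)\le\|b\|^2+\int_Zq-\int_Kq,
\]
where we used that $\int_Zq=0$ for
\[
q=|Du_0|^2-\Lambda u_0^2=2\pi^2U^2\cos2\pi y+2w^2(U'^2-j^2U^2)\sin^2\pi y.
\]
The first term of $q$ contributes at most $2\pi^2\int_{K\triangle Z}U^2$. On $Z\setminus K$ we
use \eqref{g1}, and on $K\setminus Z$ we have $U^2=o(|\kappa|)$ uniformly. As
$U'^2-j^2U^2=U'(1)^2+O(|\kappa|)$, the second term contributes at most $Cw^2\cS$ by
\eqref{g2}. This proves \eqref{Qu}.

By definition of $\kappa$, we have $\sum_iP(v_i)=-2p^2\cS/m$. Write $v_i=fx_i$, where $f=g/r$ is
radial, positive and Lipschitz on $\overline{B_2}$. A direct computation gives
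\[
P(v_i,x_k\psi/f)-P(v_k,x_i\psi/f)=\int_KfL_{ik}(\psi/f)=\int_KL_{ik}\psi .
\]
Take $i,k,\psi$ optimal in \eqref{defN}. We obtain an index $i$ and a function $\phi$ such that
$\|\phi\|=w$ and $P(v_i,\phi)\ge c\sqrt{\cN}$. Since $P(\phi)\le1$, the function
$\varphi_i=v_i-c\sqrt{\cN}\phi$ satisfies $P(\varphi_i)\le P(v_i)-c^2\cN$. For the other
indices we take $\varphi_k=v_k$.
\end{proof}

\subsection{The upper boundary of $\mathcal E_n$}
An almost optimal set need not have parallel supporting planes above and below its center. The
next lemma makes them parallel by a projective map, which preserves convexity.

\begin{lemma}\label{reduction}
Consider a sequence of sets $\Omega\in\mathcal K_n$ with $X(\Omega)\to\infty$ and
$\liminf G(\Omega)\ge1$. Up to a subsequence and to similarities, $\Omega=\Pi(K)$, where the
sequence $K$ is admissible,
\[
\Pi(x,y)=\frac{\big(x,\ w(y+\beta\cdot x)\big)}{1-\alpha\cdot x},\qquad
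\alpha,\beta\in\R^m,
\]
the numbers $w$ and $\eps:=|\alpha|+|\beta|$ tend to $0$, and
\begin{equation}\label{side}
\Big|\int_Kv_i\Big|\le C\eps\quad(1\le i\le m),\qquad\eps\le C(|\alpha|+\cS).
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Convergence to the cylinder.} After a similarity, $\Omega\subset\R^m\times(0,w_0)$,
where $w_0$ is the minimal width of $\Omega$, and $|\Omega|=w_0|B|$. The inradius is at least
$cw_0$, so $\lambda_1\le Cw_0^{-2}$, and $X\to\infty$ forces $w_0\to0$. We have
\begin{equation}\label{rough}
G(\Omega)\le\frac{w_0^2\lambda_1}{\pi^2}\Big(\frac{\mu_1}{p^2}\Big)^m,
\end{equation}
so $\mu_1\ge c$. The inequality $\mu_1\operatorname{diam}^2\le C$ for convex sets \cite{K} shows
that the diameters are bounded.

Let $K^0=\{(x,y):(x,w_0y)\in\Omega\}$. We put the horizontal origin at a minimum point of
$x_0\mapsto\int_{K^0}\Gamma(|x-x_0|)$, where $\Gamma'=g$. Then $\int_{K^0}v_i=0$ for all $i$, and
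the origin lies in the projection of $K^0$. By Blaschke's theorem, a subsequence of
$\overline{K^0}$ converges to a convex body $K^\infty$ of volume $|Z|$.

The set $\overline\Omega-\overline\Omega$ contains the closed ball of radius $w_0$. Hence
$\overline{K^0}$, and then $K^\infty$, contains a vertical segment of length $1$. The interior
of $K^\infty$ therefore contains closed vertical cylinders of height arbitrarily close to $1$,
and $\limsup w_0^2\lambda_1\le\pi^2$. By \eqref{rough}, $\liminf\mu_1\ge p^2$. On the other
hand, the test functions $v_i$ give
\[
(\mu_1-p^2)\int_{K^0}g^2\le-\frac{2p^2}m\int_{K^0\triangle Z}|\kappa|.
\]
Thus $K^\infty=\overline Z$.

\textbf{The projective map.} Describe $K^0$ by $y_0(x)<y<y_0(x)+h_0(x)$. Then
$0\le y_0\le1-h_0\to0$ uniformly on $B_{3/4}$. Put $H=h_0(0)$ and choose supporting planes over
$x=0$:
\[
y_0(x)\ge y_0(0)+H\beta_0\cdot x,\qquad
y_0(x)+h_0(x)\le y_0(0)+H\big(1+(\alpha_0+\beta_0)\cdot x\big).
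\]
We have $\alpha_0,\beta_0\to0$. From $h_0\le H(1+\alpha_0\cdot x)$ and $\sup h_0=1$ we get
$0\le1-H\le2|\alpha_0|$. Let $K^1$ be the preimage of $K^0$ under
\[
(x,y)\mapsto(0,y_0(0))+\frac{\big(x,\ H(y+\beta_0\cdot x)\big)}{1-\alpha_0\cdot x}.
\]
This map sends $\{y=0\}$ and $\{y=1\}$ to the two supporting planes. So $K^1$ is convex, lies in
$\R^m\times(0,1)$, contains $\{0\}\times(0,1)$, and tends to $Z$. By change of variables,
$|K^1|=|Z|+O(|\alpha_0|)$ and $\int_{K^1}v_i=O(|\alpha_0|)$.

A horizontal dilation of ratio $\sigma=1+O(|\alpha_0|)$ turns $K^1$ into a set $K$ of volume
$|Z|$. This sequence is admissible and satisfies the first part of \eqref{side}. The set
$\sigma\Omega$ is a translate of $\Pi(K)$, with $w=\sigma Hw_0$, $\alpha=\alpha_0/\sigma$ and
$\beta=\beta_0/\sigma$. Finally, if $\beta_0\ne0$, take $\xi=\beta_0/(4|\beta_0|)$. There is
$x\in B_{1/2}$ such that $h_0(\xi)=Hh(x)/(1-\alpha\cdot x)$. By \eqref{hS},
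\[
H|\beta_0|/4\le y_0(\xi)\le1-h_0(\xi)\le C(|\alpha|+\cS).\qedhere
\]
\end{proof}

We denote by $\mathcal A(\Omega)\in[0,1]$ the infimum of $|\Omega\triangle Z'|/|\Omega|$ over all
cylinders $Z'$. It vanishes only when $\Omega$ is a cylinder.

\begin{theorem}\label{main}
For every $n\ge3$ there are constants $X_n,c_n>0$ such that
\[
G(\Omega)\le1-c_n\,\mathcal A(\Omega)^2\qquad
\text{for all }\Omega\in\mathcal K_n\text{ with }X(\Omega)\ge X_n.
\]
In particular these sets satisfy \eqref{ineq}, with equality only for flat cylinders.
\end{theorem}
\begin{proof}
If the estimate fails, there are sets $\Omega_l$ with $X(\Omega_l)\ge l$ and
$G(\Omega_l)>1-\mathcal A(\Omega_l)^2/l$. We apply Lemma \ref{reduction}. By \eqref{SR},
$\mathcal A(\Omega)\le C(\sqrt{\cS}+\eps)$. To reach a contradiction, it is enough to prove
\begin{equation}\label{goal}
G(\Omega)\le1-c(\cD+\eps^2).
\end{equation}

Put $\zeta=\alpha\cdot x$ and $\cR=\eps\sqrt{\cD}+\eps^2$. The Jacobian of $\Pi$ is $wJ$, with
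$J=(1-\zeta)^{-n-1}$. Since $\int_Z\zeta=0$, \eqref{SR} gives
\begin{equation}\label{vol}
|\Omega|=w|B|\,(1+O(\cR)).
\end{equation}
For a function $\phi$ on $K$, the squared gradient of $\phi\circ\Pi^{-1}$ at $\Pi(x,y)$ is
$w^{-2}E(\phi)$, where
\[
E(\phi)=(1-\zeta)^2\Big(w^2\big|\nabla_x\phi-(x\cdot\nabla_x\phi)\alpha
-(\beta+y\alpha)\phi_y\big|^2+\phi_y^2\Big).
\]
We set $\widetilde P(\phi)=\int_K(w^{-2}E(\phi)-p^2\phi^2)J$ and
$\widetilde Q(\phi)=\int_K(E(\phi)-\Lambda\phi^2)J$. The integrand of $\widetilde P-P$ is a
quadratic form in $(\phi,D\phi/w)$, and that of $\widetilde Q-Q$ is a quadratic form in
$(\phi,D\phi)$. In both cases the coefficients are $O(\eps)$, and they are linear in
$(\alpha,\beta)$ up to $O(\eps^2)$, uniformly in $w$.

\textbf{The Neumann eigenvalue.} In $(\widetilde P-P)(\varphi_i)$, we replace $\varphi_i$ by
$v_i$, then $K$ by $Z$, and keep only the linear part of the coefficients. The error is
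$O(\cR)$. The remaining integrand is odd in $x$, so
$\widetilde P(\varphi_i)=P(\varphi_i)+O(\cR)$. Moreover $\sum_i\int_K\varphi_i^2J=1+o(1)$, and
$\int_K\varphi_iJ=O(\eps+w\sqrt{\cN})$ by \eqref{side}. We subtract from each
$\varphi_i\circ\Pi^{-1}$ its mean value, which changes $\widetilde P$ by $O(\eps^2+w^2\cN)$, and
use these functions as test functions. By \eqref{Pv}, $\mu_1(\Omega)\le p^2(1+s)$, where
\begin{equation}\label{s}
ms=-2\cS-2c_1\cN+C\cR+o(\cD+\eps^2).
\end{equation}

\textbf{The Dirichlet eigenvalue.} Fix a large constant $M$. From now on the terms $o(\cdot)$ may
depend on $M$, but the constants do not, since $M\eps\le1$ for large indices. We use
$\phi=(1+M\zeta)u\in H^1_0(K)$, which is shifted towards the thicker side of $\Omega$. Since
$Q(u_0,\cdot)=0$ on $H^1_0(K)$,
\begin{align*}
Q(\phi)&=Q\big(u,(1+M\zeta)^2u\big)+w^2M^2|\alpha|^2\int_Ku^2\\
&=Q(u)-Q\big(b,(2M\zeta+M^2\zeta^2)u\big)+w^2M^2|\alpha|^2\int_Ku^2 .
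\end{align*}
The middle term is $O(M\eps\|b\|)$. By Lemma \ref{corrector},
$Q(\phi)=Q(u)+o(\cD+\eps^2)$.

In $(\widetilde Q-Q)(\phi)$, we replace $\phi$ by $\phi_0=(1+M\zeta)u_0$, then $K$ by $Z$, and
keep the linear part of the coefficients. The error is again $O(\cR)$. The terms carrying a
factor $w^2$ are odd in $x$ when $M=0$, so they contribute $O(w^2M\eps^2)$. The other terms give
\[
\int_Z\zeta\big((n-1)(\partial_y\phi_0)^2-(n+1)\pi^2\phi_0^2\big)
=-2\pi^2\int_B\zeta(1+M\zeta)^2U^2=-\pi^2c_2M|\alpha|^2,
\]
with $c_2=4\int_Bx_1^2U^2$. As $\int_K\phi^2J=1+o(1)$, \eqref{Qu} yields
$w^2\lambda_1(\Omega)\le\Lambda+\pi^2t$, where
\begin{equation}\label{t}
t=2(1-c_0)\cS-c_2M|\alpha|^2+C\cR+o(\cD+\eps^2).
\end{equation}

\textbf{Conclusion.} The function $z\mapsto z^m(\Lambda+\pi^2t-w^2j^2z)$ is increasing on
$[0,2]$. Therefore \eqref{vol}, \eqref{s} and \eqref{t} give
\begin{align*}
G(\Omega)&\le(1+C\cR)(1+s)^m\big(1+t-w^2j^2s/\pi^2\big)\\
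&\le\exp\big(-2c_0\cS-2c_1\cN-c_2M|\alpha|^2+C\cR+o(\cD+\eps^2)\big).
\end{align*}
By Young's inequality, $C\cR\le\min(c_0,c_1)\cD+C'\eps^2$. By \eqref{side},
$\eps^2\le C|\alpha|^2+o(\cS)$. Choosing $M$ large in terms of $n$, we obtain \eqref{goal}.

If $G(\Omega)=1$ and $X(\Omega)\ge X_n$, then $\Omega$ is a cylinder. Since $G(Z_w)\to0$ as
$w\to\infty$, it is flat, provided $X_n$ is large enough.
\end{proof}

\begin{corollary}\label{cor}
Let $n\ge3$ and let $X$ be large enough. Up to similarity, the only solution of
$\max\{Y(\Omega):\Omega\in\mathcal K_n,\ X(\Omega)=X\}$ is a flat cylinder. In this range, the
upper boundary of $\mathcal E_n$ is the branch of the curve
\[
Y^{n-1}\Big(X-\frac{j^2}{p^2}\,Y\Big)=\pi^2|B|^2p^{2(n-1)}
\]
on which $Y\to0^+$ as $X\to\infty$.
\end{corollary}
\begin{proof}
Each large value of $X$ is taken by exactly one flat cylinder $Z_w$. By \cite{W}, $Y$ is bounded
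on $\mathcal K_n$, say by $Y_*$. For large $X$, the left-hand side above is strictly increasing
in $Y\in[0,Y_*]$. We conclude by Theorem \ref{main}.
\end{proof}

\begin{remark}\upshape
Some lower bound on $X$ is needed in \eqref{ineq}. For instance, the cube of $\R^3$ has
$G=\pi^2(3-j^2/p^2)/p^4\approx1.11$.
\end{remark}

\section{The diagram in the plane}\label{sec3}

For $n=2$ we have $G=\pi^{-4}|\Omega|^2\mu_1(\lambda_1-\mu_1)$. The proof above breaks down,
because now $\kappa=2\cos^2(\pi r/2)=U^2$ on $B$. We use instead test functions depending on the
area to the left of a vertical chord. Integrals are no longer normalized.

\subsection{Long rectangles}
We say that $\Omega\in\mathcal K_2$ is in \emph{normal position} if it lies in $\R\times(0,1)$ and
its closure contains a vertical segment of length $1$. Over its projection, $\Omega$ is then given
by $f_-(x)<y<1-f_+(x)$, where $f_\pm\ge0$ are convex and have a common zero. In particular
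$f_+'f_-'\ge0$. We say that $\Omega$ is \emph{balanced} if moreover
\[
\tfrac13|f_-'|\le|f_+'|\le3|f_-'|\quad\text{a.e.}
\]
Every convex set is similar to one in normal position: use the direction of minimal width. A set
with two perpendicular axes of symmetry is similar to a balanced one: make its shorter axis
vertical. In both cases the inradius is bounded below, so $X(\Omega)$ is comparable to $|\Omega|$.

\begin{theorem}\label{plane}
\emph{(i)} There is $L_0$ such that every balanced set of area at least $L_0$ satisfies
\[
|\Omega|^2\mu_1(\lambda_1-\mu_1)\le\pi^4,
\]
with equality only for rectangles. In particular, for large $X$, the rectangle is the only
maximizer of $Y$ at given $X$ among convex sets with two perpendicular axes of symmetry.

\emph{(ii)} As $X\to\infty$,
\[
\sup\{Y(\Omega):\Omega\in\mathcal K_2,\ X(\Omega)=X\}=\frac{\pi^4}X+\frac{\pi^8}{X^3}+o(X^{-3}).
\]
\end{theorem}
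\begin{proof}
Consider a sequence of sets in normal position, with areas $L\to\infty$ and $G\ge1$. Rectangles
have $G=1$. By the monotonicity in $Y$ used for Corollary \ref{cor}, it suffices to prove that
$G\le1+o(L^{-2})$, and that balanced sets in the sequence are eventually rectangles.

Let $h=1-f_+-f_-$ and $s=L^{-1}\int^xh\in(0,1)$. We regard $H=h^2$ as a function of $s$, and primes
now denote $d/ds$. Since $H'=2Lh_x$, the function $H$ is concave, with supremum $1$. Hence $H\ge d$
and $|H'|\le H/d$, where $d=\min(s,1-s)$. All integrals below are over $s\in(0,1)$. Put
\[
\gamma=1-H,\qquad\sigma_0=\sqrt2\sin\pi s,\qquad I=\int\frac{\sigma_0^2\gamma}H .
\]

\textbf{The Neumann eigenvalue.} Let $v(s)$ have mean zero and derivative $\sigma_0/H$. Then
$\int Hv'^2=1+I=-\int\sigma_0'v\le\pi(\int v^2)^{1/2}$. Therefore
\[
\mu_1\le\frac{\int Hv'^2}{L^2\int v^2}\le\bar\mu:=\frac{\pi^2}{L^2(1+I)}.
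\]
Since $\lambda_1\ge\pi^2>2\bar\mu$, we may replace $\mu_1$ by $\bar\mu$ in $G$. As
$\bar\mu\ge\pi^2(1-I)/L^2$, this gives
\begin{equation}\label{Gplane}
G\le1+\frac{\lambda_1-\bar\lambda}{\pi^2(1+I)},\qquad
\bar\lambda:=\pi^2(1+I)+\frac{\pi^2(1-I)}{L^2}.
\end{equation}
The set $\Omega$ contains a triangle with a vertical side of length $1$ and horizontal extent at
least $L/2$. So $\lambda_1\to\pi^2$, and $G\ge1$ forces $I\to0$. By convexity, $\gamma$ and
$\gamma'$ tend to $0$ locally uniformly in $(0,1)$.

\textbf{The Dirichlet eigenvalue.} Let $y_c(x)$ be the midpoint of the chord over $x$. As is usual
for elongated sets (see \cite{GJ}), we take the first mode on each chord:
$u=\sqrt2\,\sigma(s)\cos(\pi(y-y_c)/h)$, where $\sigma$ is smooth and $\sigma(0)=\sigma(1)=0$. The
means of $u^2$ and $u_y^2$ on the chord are $\sigma^2$ and $\pi^2\sigma^2/H$. That of $u_x^2$ is
\[
\frac{H\sigma'^2}{L^2}+\frac{h_x\sigma\sigma'}L
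+\frac{\sigma^2}H\Big[\Big(\frac{\pi^2}{12}+\frac12\Big)h_x^2+\pi^2(\partial_xy_c)^2\Big].
\]
We have $|\partial_xy_c|\le|h_x|/2$ in general, and $|\partial_xy_c|\le|h_x|/4$ for balanced sets.
The bracket is thus at most $qh_x^2$, with $q=4$ in general and $q=1.94$ for balanced sets. We get
$(\lambda_1-\bar\lambda)\int\sigma^2\le W(\sigma)$, where
\[
W(\sigma)=\int\Big(\frac{\pi^2}H-\bar\lambda\Big)\sigma^2
+\frac1{L^2}\int\Big(H\sigma'^2+\frac12H'\sigma\sigma'+\frac q4\,\frac{H'^2}H\sigma^2\Big).
\]
For $\sigma=\sigma_0$ the terms without a factor $L^{-2}$ cancel. An integration by parts gives
\begin{equation}\label{W0}
L^2W(\sigma_0)=-\omega+\pi^2\int\frac{\sigma_0^2\gamma^2}H
+\frac q4\int\frac{\sigma_0^2\gamma'^2}H,\qquad\omega:=\pi^2\int\gamma\cos2\pi s.
\end{equation}
This tends to $0$ by dominated convergence. With \eqref{Gplane}, it proves (ii).

\textbf{Balanced sets.} Write $\gamma=\gamma(\frac12)+\theta(s-\frac12)+\eta$, where the affine
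part is a supporting line at $s=1/2$. Then $\theta\to0$, and $0\le\gamma(\frac12)\le|\theta|/2$
because $\inf\gamma=0$. The function $\eta\ge0$ is convex and $|\eta'|$ increases away from $1/2$.
Therefore
\[
\omega=\frac\pi2\int|\eta'|\sin2\pi d,\qquad\int\eta=\int|\eta'|\,d\le C\omega .
\]
We have $\sigma_0^2/H\le Cd$, and the product $\eta\,d$ tends to $0$ uniformly. So the second term
in \eqref{W0} is at most $C\theta^2+o(\omega)$. In the third term, write
$\gamma'^2=\gamma'\eta'+\theta\eta'+\theta^2$. The last two summands contribute at most
$o(\omega)+C\theta^2$. For the first one, $|\gamma'|\le H/d$ gives
\[
\frac q4\,\frac{\sigma_0^2|\gamma'\eta'|}H\le
\frac q2\,\frac{\tan\pi d}{\pi d}\cdot\frac\pi2|\eta'|\sin2\pi d .
\]
Since $q/2=0.97$, we can fix $d_0>0$ such that the region $d\le d_0$ contributes at most
$0.98\,\omega$. The region $d>d_0$ contributes $o(\omega)$, because $\gamma'/H\to0$ uniformly there.
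Thus $L^2W(\sigma_0)\le-\omega/100+C\theta^2$.

It remains to absorb $C\theta^2$. Fix $\xi\in C_c^\infty(0,1)$, odd about $1/2$, with
$\int(s-\frac12)\sigma_0\xi=1$. On its support, $\eta+|\eta'|\le C\omega$. Since
$\int\sigma_0\xi=\int\sigma_0'\xi'=0$, the bilinear form of $W$ satisfies
\[
W(\sigma_0,\xi)=(\pi^2+o(1))\,\theta+O(\omega),\qquad W(\xi)=O(1).
\]
For a fixed large $M$, we obtain
\[
L^2W\big(\sigma_0-M\theta L^{-2}\xi\big)\le-\frac\omega{100}+(C-2\pi^2M)\theta^2+o(\omega+\theta^2).
\]
For large indices this is negative unless $\omega=\theta=0$. By \eqref{Gplane} and $G\ge1$, we must
have $\omega=\theta=0$. Then $H\equiv1$ and $\Omega$ is a rectangle.
\end{proof}

\subsection{A counterexample and an open question}
The right isosceles triangle and the $2\times1$ rectangle have the same image
$(5\pi^2/2,\pi^2/2)$ in $\mathcal E_2$. This point lies to the right of the equilateral triangle,
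for which $X=4\pi^2/\sqrt3$. No other rectangle has $X=5\pi^2/2$. Neither has any other isosceles
triangle of aperture larger than $\pi/3$, since $X$ increases with the aperture in this range
\cite{S}. The last item of \cite[Conjecture 1]{FH} would therefore put this point on the upper
boundary.

\begin{proposition}
There are convex quadrilaterals with $X=5\pi^2/2$ and $Y>\pi^2/2$.
\end{proposition}
\begin{proof}
On $T=\{0<y<x<1\}$, the eigenvalues $\lambda_1=5\pi^2$ and $\mu_1=\pi^2$ are simple, with
eigenfunctions
\[
u=\sin2\pi x\sin\pi y-\sin\pi x\sin2\pi y,\qquad v=\cos\pi x+\cos\pi y.
\]
By symmetry, the following means over $T$ can be computed on the unit square:
\[
\overline{|\nabla u|^2}=\frac{5\pi^2}2,\quad\overline{u_xu_y}=-\frac{32}9,\quad
\overline{|\nabla v|^2}=\pi^2,\quad\overline{v_xv_y}=4,\quad\overline{v^2}=1.
\]
Let $T_\eps=T\cap\{x>\eps\}$, which has area $(1-\eps^2)|T|$. Stretch it by $e^t$ in the direction
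$(1,1)$ and by $e^{-t}$ in the direction $(1,-1)$, where $0\le t\le10\eps^2$. Pulled back to
$T_\eps$, the Dirichlet integral becomes $\int\big((1+O(t^2))|\nabla\phi|^2-4t\phi_x\phi_y\big)$.

On the new side, which has length $\eps$, we have $\partial_\nu v=O(\eps)$. So $v$ solves the
perturbed Neumann problem with a residual $O(\eps^{3/2})$ in $H^1(T_\eps)^*$. Since $u$ and
$\nabla u$ vanish at the origin, a cut-off at scale $\eps$ changes $u$ by $O(\eps^2)$ in $H^1$. The
resulting function solves the perturbed Dirichlet problem with a residual $O(\eps^2)$ in $H^{-1}$.
The sets are uniformly Lipschitz, so both spectra converge to those of $T$ (see
\cite[Section 2.1]{FH}), and the two eigenvalues remain isolated. By the spectral theorem, they
differ from the corresponding Rayleigh quotients by $O(\eps^3)$. As $v(0,0)^2=4$, we find
\[
X=\frac{5\pi^2}2\Big(1-\eps^2+\frac{256\,t}{45\pi^2}+O(\eps^3)\Big),\qquad
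Y=\frac{\pi^2}2\Big(1+3\eps^2-\frac{16\,t}{\pi^2}+O(\eps^3)\Big).
\]
By continuity, $X=5\pi^2/2$ for some $t=\frac{45\pi^2}{256}\eps^2+O(\eps^3)$. For this value,
$Y=\frac{\pi^2}2\big(1+\frac3{16}\eps^2+O(\eps^3)\big)$.
\end{proof}

\begin{remark}\upshape
The part of \cite[Conjecture 1]{FH} that concerns sufficiently long rectangles remains open for
sets that are not balanced. The obstacle in our proof is an oblique end, as in a parallelogram, for
which one cannot take $q<2$ in \eqref{W0}.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AH} P. R. S. Antunes, A. Henrot, On the range of the first two Dirichlet and Neumann
eigenvalues of the Laplacian, \emph{Proc. R. Soc. A} 467 (2011), 1577--1603.
\bibitem{BBP} M. van den Berg, G. Buttazzo, A. Pratelli, On the relations between principal
eigenvalue and torsional rigidity, arXiv:1910.14593.
\bibitem{BP} L. Brasco, A. Pratelli, Sharp stability of some spectral inequalities,
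\emph{Geom. Funct. Anal.} 22 (2012), 107--135.
\bibitem{BBF} D. Bucur, G. Buttazzo, I. Figueiredo, On the attainable eigenvalues of the Laplace
operator, \emph{SIAM J. Math. Anal.} 30 (1999), 527--536.
\bibitem{BH} D. Bucur, A. Henrot, Maximization of the second non-trivial Neumann eigenvalue,
\emph{Acta Math.} 222 (2019), 337--361.
\bibitem{FH} I. Ftouhi, A. Henrot, The diagram $(\lambda_1,\mu_1)$, arXiv:2501.02283.
\bibitem{FL} I. Ftouhi, J. Lamboley, Blaschke--Santal\'o diagram for volume, perimeter, and first
Dirichlet eigenvalue, \emph{SIAM J. Math. Anal.} 53 (2021), 1670--1710.
\bibitem{GJ} D. Grieser, D. Jerison, The size of the first eigenfunction of a convex planar domain,
\emph{J. Amer. Math. Soc.} 11 (1998), 41--72.
\bibitem{HLL} A. Henrot, A. Lemenant, I. Lucardesi, An isoperimetric problem with two distinct
solutions, arXiv:2210.17225.
\bibitem{K} P. Kr\"oger, On upper bounds for high order Neumann eigenvalues of convex domains in
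Euclidean space, \emph{Proc. Amer. Math. Soc.} 127 (1999), 1665--1669.
\bibitem{M} M. Mitrea, Dirichlet integrals and Gaffney--Friedrichs inequalities in convex domains,
\emph{Forum Math.} 13 (2001), 531--567.
\bibitem{P} D. Pauly, On the Maxwell and Friedrichs/Poincar\'e constants in ND,
\emph{Math. Z.} 293 (2019), 957--987.
\bibitem{S} B. Siudeja, Isoperimetric inequalities for eigenvalues of triangles,
\emph{Indiana Univ. Math. J.} 59 (2010), 1097--1120; Theorem 1.4 of arXiv:0707.3631.
\bibitem{Wa} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge
University Press, 1944.
\bibitem{W} H. F. Weinberger, An isoperimetric inequality for the $N$-dimensional free membrane
problem, \emph{J. Rational Mech. Anal.} 5 (1956), 633--636.
\end{thebibliography}
\end{document}
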